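# The Number of Safe Policy Updates in Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe learning in constrained Markov decision processes usually certifies each deployed policy, but not the change from one policy to the next. We call an update *safe* if the constraints hold under arbitrary switching between the old and the new policy. In an average-reward problem with $S$ states and $m$ constraints, we ask how many safe updates lead from a baseline with margin $\zeta$ to an $\varepsilon$-optimal policy. With one constraint, $S$ updates always suffice and $S-1$ can be necessary. With two or more, the worst case is $\Theta(\min\{m,S\}/(\zeta\varepsilon))$ for small $\zeta$ as $\varepsilon\to0$, although $O(\log(1/\varepsilon))$ updates suffice for almost every budget. When actions control only the speed along a fixed route, the rates above logarithmic are exactly $\varepsilon^{-1/p}$ for integers $1\le p\le m/2$. Finally, we give a learning algorithm with $\tilde O(\sqrt T)$ pseudo-regret whose updates are all safe with high probability. This regret takes $O(S\log T)$ updates with one constraint and, in the worst case, $\tilde\Theta(\sqrt T)$ updates with two.

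## 1 Introduction

Constrained Markov decision processes (CMDPs) model sequential decisions in which reward is maximized subject to budgets on long-run costs (Altman, 1999). When the policy is learned on a live system, the budgets should also hold during learning. Zheng and Ratliff (2020) formalized this for a known transition kernel with unknown rewards and costs. Their algorithm, C-UCRL, alternates between a safe baseline and the solution of a robust linear program. With high probability, each policy it runs meets the budgets in steady state.

That guarantee treats one policy at a time. In operation, two versions of a policy often coexist. A supervisor may fall back on the old one at moments of its choosing, or controllers in different states may receive the new one at different times.

For instance, consider a rover that either works at its current site or drives to a second site. Neither site may be worked more than half of the time. Working with probability $0.5$ at both sites is safe, and so is working with probability $0.99$ at both. If the second rule is in force at one site and the first at the other, then one site is worked $97\%$ of the time.

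We therefore ask: *can the optimum be approached by updates that stay safe however the old and new policies are interleaved, and how many updates does it take?*

**Contributions.** Let $K(\varepsilon)$ be the least number of safe updates from the baseline to an $\varepsilon$-optimal policy.

- With one constraint, $K(\varepsilon)\le S$ for all $\varepsilon$ (Theorem 3), and $S-1$ updates can be needed (Proposition 10).
- With $m\ge2$ constraints and small $\zeta$, the worst-case value of $\limsup_{\varepsilon\to0}\varepsilon K(\varepsilon)$ is $\Theta(\min\{m,S\}/\zeta)$ (Theorems 6 and 12). For almost every budget, $K(\varepsilon)=O(\log(1/\varepsilon))$.
- We classify the growth rates of $K(\varepsilon)$ for a class that contains every two-state CMDP and the three-state example of Zheng and Ratliff (Theorem 9).
- A learner limited to $K$ safe updates can achieve pseudo-regret $\tilde O(\sqrt T+T/K)$ (Theorem 8). The term $T/K$ is unavoidable once $m\ge2$ (Corollary 13).

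**Organization.** Section 2 reviews earlier work. Section 3 defines safe updates and presents the algorithm. Section 4 proves the upper bounds and the classification. Section 5 gives the examples that make them sharp, and Section 6 discusses limitations.

## 2 Related Work

The $\tilde O(T^{3/4})$ regret of C-UCRL was followed by $\tilde O(\sqrt T)$ guarantees in which every deployed policy is feasible, for bandits (Pacchiano et al., 2021) and episodic CMDPs (Liu et al., 2021; Zuo and Stradi, 2026). Recent work on average-reward CMDPs with unknown kernels bounds cumulative violation instead (Yu, Baek and Lee, 2026; Yu, Bae and Lee, 2026). The first of these also shows that an optimal stationary policy need not exist, a feature our hardest instances share. None of these guarantees covers interleaved policies. Without constraints, $O(\log\log T)$ policy changes suffice for $\tilde O(\sqrt T)$ regret in episodic problems (Qiao et al., 2022).

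The closest work is the Lyapunov method of Chow et al. (2018) for total-cost constraints. It chooses the next policy from a set certified by a Lyapunov function of the current one, and this set is shown to contain an optimal policy when the baseline is close enough to one. By Lemma 2, our safe updates are exactly those that have such a certificate in the average-cost setting. Our upper bounds need no closeness assumption, and our lower bounds apply to every method that certifies updates this way. Sets of freely combinable decisions also appear in permissive controller synthesis (Dräger et al., 2015). The failure of combinations in general is a form of Parrondo's paradox (Harmer and Abbott, 1999).

Similar questions arise in network updates. Hong et al. (2013) use spare capacity to interpolate between traffic allocations without congestion. Francois et al. (2007) avoid transient loops by raising link weights gradually, and Ludwig et al. (2015) show that loop-free updates can need linearly many rounds. We borrow the ideas of interpolating and of shifting a potential. Our constraints, however, concern a stationary distribution, which a small change of policy can move by a large amount.

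Finally, several tools are standard. Taking a minimum of value functions underlies generalized policy improvement (Barreto et al., 2017). Lemma 4 is a relative perturbation bound in the manner of O'Cinneide (1993). The statistical part of our algorithm is phased elimination (Lattimore and Szepesvári, 2020). The nested cones of Section 4.3 resemble the analysis of vector addition systems by Zuleger (2020).

## 3 Constrained Reinforcement Learning with Safe Updates

### 3.1 Constrained Markov Decision Processes and Safe Updates

There are $S\ge2$ states, $A$ actions and a known kernel $P$. Each play of $(s,a)$ yields a fresh draw of a reward and $m$ costs in $[0,1]$, with means $\bar r(s,a)$ and $\bar c_i(s,a)$. The budgets are $d_i\in[0,1]$. The occupation measures form the polytope
$$\mathcal Y=\Big\{y\ge0:\ \mathbf 1^\top y=1,\ \ \sum_a y(s',a)=\sum_{s,a}P(s'|s,a)\,y(s,a)\ \ \forall s'\Big\}.$$
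The *margin* of $y$ is $\gamma(y)=\min_i(d_i-\bar c_i^\top y)$, a concave function. Let $\bar y$ solve
$$J^*=\max\{\bar r^\top y:\ y\in\mathcal Y,\ \gamma(y)\ge0\}.\tag{1}$$

Policies are stationary and may be randomized. We write $P^\pi$ and $\bar c_i^\pi$ for the transition matrix and mean costs under $\pi$. Its average reward from the initial state is $J(\pi)$, and its *gap* is $J^*-J(\pi)$. A policy is *safe* if its average costs meet the budgets from every starting state.

As in Zheng and Ratliff (2020), we are given a baseline $\pi_0$ with an irreducible chain and an occupation measure satisfying $y_0(s,a)\ge\rho>0$. We assume $\gamma(y_0)\ge\zeta$ for a known $\zeta>0$.

**Definition 1 (safe update).** A *hybrid* of $\pi$ and $\pi'$ is a policy that agrees, in each state, with $\pi$ or with $\pi'$. The update $\pi\to\pi'$ is *safe* if all hybrids are safe. For $\varepsilon\in(0,1)$, $K(\varepsilon)$ is the least number of successive safe updates from $\pi_0$ to a policy with gap at most $\varepsilon$.

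The relation is symmetric. Lemma 2 shows that it also covers history-dependent switching.

For $y\in\mathcal Y$, let $\pi_y(a|s)\propto y(s,a)$ in states of positive mass, and let $\pi_y=\pi_0$ elsewhere. The states of positive mass form a union of recurrent classes of $\pi_y$. We call $y$ *connected* if they form a single class. In that case $\pi_y$ has no other recurrent class, and $y$ is its unique occupation measure. Every $y>0$ is connected.

### 3.2 The Ladder Algorithm

Given $z\in\mathcal Y$ and $X,\eta>0$, set
$$y(x)=\frac{y_0+xz}{1+x},\qquad \Phi(x)=x+\log(1+x/\rho).$$
Take points $0=x_0<\dots<x_N=X$ equally spaced in $\Phi$, where $N=\lceil S\Phi(X)/(4\eta)\rceil$. The *ladder toward $z$* is the sequence of policies $\pi_{y(x_j)}$.

The algorithm estimates the concave function
$$F(y)=\bar r^\top y-\tfrac2\zeta\,v(y),\qquad v(y)=\max\{0,-\gamma(y)\}.$$
Its inputs are $\delta\in(0,1)$ and an integer $B\ge1$. Let $L=\log(4(m+1)SAB/\delta)$ and $\alpha_k=2^{-k}$. Let $W_0=\rho^{-1/2}$, $W_k=2\sqrt{SA}$ for $k\ge1$, and
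$$n_k=1152\,W_k^2L/(\zeta\alpha_k)^2 .$$

**Algorithm 1.** Set $\mathcal Y_0=\mathcal Y$. For episodes $k=0,1,\dots,B$:

1. Choose $z_k\in\mathcal Y_k$ so that $y_k=(1-\alpha_k)z_k+\alpha_ky_0$ maximizes $\sum_{s,a}\sqrt{y_k(s,a)}$.
2. If $k\ge1$, climb the ladder toward $z_k$ with $X=2^k-1$ and $\eta=\zeta/2$, spending one time step on each policy. It ends at $\pi_{y_k}$.
3. If $k=B$, run $\pi_{y_k}$ forever. Otherwise run it until each pair $(s,a)$ has produced $\lceil n_ky_k(s,a)\rceil$ new observations. Define $\hat F_k$ from the averages of exactly these observations.
4. Descend the ladder to $\pi_0$.
5. Set $\mathcal Y_{k+1}=\{y\in\mathcal Y_k:\ \hat F_k(y)\ge\max_{\mathcal Y_k}\hat F_k-\alpha_k/8\}$.

Each $\mathcal Y_k$ is a polytope, so steps 1 and 5 are convex programs.

## 4 Analysis: Update Counts and Regret Bounds

We first count safe updates when the model is known, then analyze Algorithm 1, and then find exact rates for a special class.

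### 4.1 The Number of Safe Updates

**Lemma 2.** *The following are equivalent.*

*(a) The update $\pi\to\pi'$ is safe.*

*(b) For each $i$ there is $h_i\in\mathbb R^S$ with $\bar c_i^\omega+P^\omega h_i\le d_i+h_i$ for both $\omega=\pi$ and $\omega=\pi'$.*

*(c) There is $C<\infty$ such that every controller that chooses between $\pi$ and $\pi'$ at each step, based on the history, satisfies $\mathbb E\sum_{t=1}^T\bar c_i(s_t,a_t)\le Td_i+C$ for all $i$, $T$ and starting states.*

*Proof.* Assume (a), and consider the MDP whose two actions are "follow $\pi$" and "follow $\pi'$". Each vertex of its occupation polytope is a stationary law of a deterministic policy (Puterman, 1994), that is, of a hybrid. Hence the maximum of the $i$th cost over this polytope is at most $d_i$. Linear programming duality gives $h_i$ as in (b).

Summing (b) along the trajectory gives (c) with $C=\max_i(\max h_i-\min h_i)$. Hybrids are among the controllers in (c), so (c) implies (a). ∎

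When the inequality in (b) holds, we say that $h_i$ *certifies* $\omega$. Taking $\pi=\pi'$ shows that every safe policy has certificates.

**Theorem 3.** *If $m=1$, any two safe policies are joined by at most $S$ safe updates, each of which gives one state its final rule. In particular, $K(\varepsilon)\le S$ for all $\varepsilon$.*

*Proof.* Let $h$ certify $\pi$ and $h'$ certify $\pi'$. Order the states so that $\tau_j=h'(s_j)-h(s_j)$ is nondecreasing. Let $\pi^k$ follow $\pi'$ on $s_1,\dots,s_k$ and $\pi$ elsewhere, and put
$$h^k=\min\{h+\tau_k,\ h'\}.$$
At $s_j$ with $j\ge k$ we have $h^k=h+\tau_k$, so at these states
$$\bar c^\pi+P^\pi h^k\le\bar c^\pi+P^\pi h+\tau_k\le d+h^k .$$
At $s_j$ with $j\le k$ we have $h^k=h'$, and likewise $\bar c^{\pi'}+P^{\pi'}h^k\le d+h^k$. Thus $h^k$ certifies both $\pi^{k-1}$ and $\pi^k$. For the last claim, take $\pi=\pi_0$ and $\pi'=\pi_y$ with $y=(1-\varepsilon)\bar y+\varepsilon y_0$. ∎

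Two constraints may demand incompatible orders, so we turn to small steps. For $y,y'$ with the same support, define over that support
$$D(y,y')=\max\log(y'/y)-\min\log(y'/y).$$

**Lemma 4.** *Let $y,y'\in\mathcal Y$ be connected with the same support, and let $\pi_y,\pi_{y'}$ differ in at most $b$ states. If $b\,D(y,y')\le4\gamma(y)$, the update $\pi_y\to\pi_{y'}$ is safe.*

*Proof.* Write $D=D(y,y')$. All hybrids $\omega$ have the same unique recurrent class $U$. By the Markov chain tree theorem (Anantharam and Tsoucas, 1989), the occupation measure $y_\omega$ is proportional to
$$w_\omega(s,a)=\omega(a|s)\sum_{\mathcal T}\prod_{(u,u')\in\mathcal T}P^\omega(u'|u),$$
where $\mathcal T$ ranges over spanning trees of $U$ directed toward $s$. This polynomial has nonnegative coefficients, and each monomial contains exactly one action probability from each state of $U$.

In any state, the ratios $\omega(a|u)/\pi_y(a|u)$ are within a factor $e^D$ of one another. In all but $b$ states they equal $1$. Hence the ratios $w_\omega/w_{\pi_y}$ are within a factor $e^{bD}$ of one another, and $\varphi=\log(y_\omega/y)$ has range at most $bD$.

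Let $y^t\propto ye^{t\varphi}$ for $t\in[0,1]$. Then
$$\frac{d}{dt}\,\bar c_i^\top y^t=\operatorname{Cov}_{y^t}(\bar c_i,\varphi)\le\frac12\cdot\frac{bD}2 .$$
Integrating gives $\bar c_i^\top y_\omega\le\bar c_i^\top y+bD/4\le d_i$. ∎

**Lemma 5.** *Let $y\in\mathcal Y$ be connected, with nonzero entries at least $\rho'$, and let $z\in\mathcal Y$ be supported within the support of $y$. Put $y(x)=(y+xz)/(1+x)$ for $0\le x\le X$. Suppose that $\pi_{y(x)}$ varies in at most $b\ge1$ states. Then $\pi_y$ and $\pi_{y(X)}$ are joined by at most*

*(a) $\big\lceil\frac b{4\eta}\big(X+\log(1+X/\rho')\big)\big\rceil$ safe updates, if $\gamma(y(x))\ge\eta/(1+x)>0$ throughout;*

*(b) $\big\lceil\frac b{4\eta}\log(1+X/\rho')\big\rceil$ safe updates, if $\gamma(y(x))\ge\eta>0$ throughout.*

*Proof.* For $x<x'$, the ratios $(y+x'z)/(y+xz)$ lie between $1$ and $(\rho'+x')/(\rho'+x)$. Therefore
$$D(y(x),y(x'))\le\log\frac{\rho'+x'}{\rho'+x}.$$
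For (b), space the points equally in $\log(\rho'+x)$ and apply Lemma 4.

For (a), let $\Phi(x)=x+\log(1+x/\rho')$. Since $\Phi'(x)\ge(1+x)/(\rho'+x)$, we get
$$(1+x)\,D(y(x),y(x'))\le\Phi(x')-\Phi(x).$$
By Lemma 4, increments of at most $4\eta/b$ in $\Phi$ are safe. For $y=y_0$ and $b=S$, these are the steps of the ladder. ∎

**Theorem 6.** *The following hold for every $m$.*

*(a) For all $\varepsilon$, $\ K(\varepsilon)\le\big\lceil\frac S{4\zeta}\big(\frac1\varepsilon+\log\frac1{\rho\varepsilon}\big)\big\rceil$.*

*(b) $\ \limsup_{\varepsilon\to0}\varepsilon K(\varepsilon)\le\min\{2m,S\}/(4\zeta)$.*

*(c) If $d$ avoids a finite union of hyperplanes determined by $P$ and $\bar c$, then $K(\varepsilon)=O(\log(1/\varepsilon))$.*

*Proof.* (a) Apply Lemma 5(a) with $y=y_0$, $z=\bar y$, $\eta=\zeta$ and $X=1/\varepsilon-1$.

(b) In view of (a), it remains to prove the bound $2m/(4\zeta)$. We move to a policy from which only $2m$ states need to change.

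*A sparse support.* For $\alpha\in(0,1]$, let $y_\alpha$ be an optimal vertex of (1) with budgets $d_i-\alpha\zeta$. Comparison with $(1-\alpha)\bar y+\alpha y_0$ gives $\bar r^\top y_\alpha\ge J^*-\alpha$. Along some sequence $\alpha\to0$, the support $E$ of $y_\alpha$ is constant and $y_\alpha$ converges. The limit $z$ is optimal for (1) and supported in $E$. Fix one $\alpha$ in this sequence.

Let $U$ be the set of states in $E$, and suppose it splits into $\kappa$ recurrent classes. The flow equations on $E$ have rank at most $|U|-\kappa$, because those of each class sum to zero. So the face of $\mathcal Y$ supported on $E$ has dimension at least $|E|-|U|+\kappa-1$. Its dimension is also at most $m$. Otherwise a segment centered at $y_\alpha$ would keep all costs constant, and $y_\alpha$ would not be a vertex. Hence
$$0\le|E|-|U|\le m+1-\kappa .$$

*Connecting the classes.* Draw an arc from one class to another if some action in the first, followed by $\pi_0$ outside $U$, can next enter $U$ in the second. This digraph is strongly connected because $\pi_0$ is irreducible. An in-tree and an out-tree with a common root use at most $2(\kappa-1)$ arcs. Add to $E$ one state–action pair for each of them.

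Let $\pi^+$ be uniform over the resulting actions on $U$ and equal to $\pi_0$ elsewhere. It has a single recurrent class, which contains $U$. It randomizes in at most $m+\kappa-1\le2m$ states of $U$. Let $y^+$ be its occupation measure and put $y=(1-\beta)y_\alpha+\beta y^+$. For small $\beta>0$, the measure $y$ is connected, its gap is at most $\alpha+\beta$, and
$$\gamma(y)\ge\eta:=(1-\beta)\alpha\zeta-\beta>0 .$$

*Reaching $\pi_y$.* The path $t\mapsto\pi_{(1-t)y_0+ty}$ is continuous on $[0,1]$. It consists of policies with one recurrent class and positive margin. Such policies form an open set, because having one recurrent class is an open condition under which the stationary law is continuous. By compactness, a fine subdivision gives safe updates from $\pi_0$ to $\pi_y$. Their number does not depend on $\varepsilon$.

*The final approach.* On the segment from $y$ toward $z$, the policy varies only in the states of $U$ where $\pi^+$ randomizes. Lemma 5(a) with $b=2m$ and $X=(\alpha+\beta)/\varepsilon$ gives
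$$\limsup_{\varepsilon\to0}\varepsilon K(\varepsilon)\le\frac{2m(\alpha+\beta)}{4\eta}.$$
Now let $\beta\to0$.

(c) For each face $G$ of $\mathcal Y$, the budgets met by some point of $G$ form a polyhedron in $\mathbb R^m$. Suppose that $d$ lies on the boundary of none of these finitely many polyhedra. Then the smallest face containing $\bar y$ contains some $y'$ with $\gamma(y')>0$. After averaging with $\bar y$, we may assume that $y'$ and $\bar y$ have the same support. Put
$$w_\alpha=\frac{(1-\alpha)\bar y+\alpha y'+\varepsilon y_0}{1+\varepsilon}.$$
Lemma 5(b) with $X=1/\varepsilon$ leads from $y_0$ to $w_1$ in $O(\log(1/\varepsilon))$ updates.

We have $\gamma(w_\alpha)\ge\alpha\gamma(y')/2$. Since the supports of $y'$ and $\bar y$ agree, $D(w_\alpha,w_{\alpha'})\le C|\alpha-\alpha'|$ with $C$ independent of $\varepsilon$. By Lemma 4, each update can multiply $\alpha$ by a fixed factor below one. Once $\alpha\le\varepsilon$, the gap is at most $2\varepsilon$. ∎

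### 4.2 Regret Analysis of the Ladder Algorithm

Following Zheng and Ratliff, we measure the pseudo-regret $\Delta(T)=\sum_{t\le T}(J^*-J(\pi_t))$. Let $\phi$ be the smallest positive value of $y_0(s,a)P(s'|s,a)$, and let $H=S/\phi$. In this subsection $C$ denotes universal constants.

**Lemma 7.** *With probability at least $1-\delta$:*

*(a) for $1\le k\le B$, every $y\in\mathcal Y_k$ has $v(y)\le\zeta\alpha_k/2$ and $\bar r^\top y\ge J^*-\alpha_k/2$;*

*(b) for $0\le k<B$, step 3 lasts at most $CL(n_k+H/\alpha_k)$ time steps.*

*Proof.* (a) The measure $(\zeta y+v(y)y_0)/(\zeta+v(y))$ is feasible, so $\bar r^\top y\le J^*+v(y)/\zeta$. Hence $F(y)\le J^*-v(y)/\zeta$. Also $F(y)\le\bar r^\top y$ and $F(\bar y)=J^*$. It therefore suffices to show that $F\ge J^*-\alpha_k/2$ on $\mathcal Y_k$ for $k\ge1$.

The sample sizes are fixed at the start of each episode. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ every estimate of every episode $k$ has error at most
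$$e_k(s,a)=\sqrt{L/(2n_ky_k(s,a))}.$$
For $k\ge1$ and $y\in\mathcal Y_k$, first-order optimality in step 1 gives
$$\sum_{s,a}\frac{y}{\sqrt{y_k}}\le\sum_{s,a}\frac{z_k}{\sqrt{y_k}}\le2\sum_{s,a}\sqrt{y_k}\le W_k .$$
For $k=0$ the bound $W_0$ follows from $y_0\ge\rho$. Thus, on $\mathcal Y_k$,
$$e_k^\top y\le\zeta\alpha_k/48,\qquad|\hat F_k(y)-F(y)|\le\alpha_k/16.\tag{2}$$
By induction, $\bar y$ is never eliminated. Every $y\in\mathcal Y_{k+1}$ then has $F(y)\ge J^*-\alpha_k/4=J^*-\alpha_{k+1}/2$.

(b) Under $\pi_{y_k}$, excursions from $s$ have mean length $1/\sum_ay_k(s,a)$. By Wald's identity, a possible transition $(s,a,s')$ is taken, starting from $s$, within expected time
$$\frac1{y_k(s,a)P(s'|s,a)}\le\frac1{\alpha_k\phi}.$$
So any given pair is played within expected time $H/\alpha_k$ from any state. Its mean return time is $1/y_k(s,a)$, so its quota is filled within expected time $n_k+H/\alpha_k$.

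By Markov's inequality, a block of $\lceil 3(n_k+H/\alpha_k)\rceil$ steps fails to fill the quota with probability at most $1/3$, whatever its starting state. All of $\lceil L\rceil$ successive blocks fail with probability at most $e^{-L}$. A union bound over pairs and episodes costs at most $\delta/2$. ∎

**Theorem 8.** *Algorithm 1 makes at most $C\frac S\zeta\big(2^B+B\log\frac1\rho\big)$ updates. With probability at least $1-\delta$, all of them are safe and, for every $T$,*
$$\Delta(T)\le C\Big(\frac{L\sqrt{SAT}}\zeta+\frac T{2^B}+\frac{L^2}{\rho\zeta^2}+BHL+\frac{BS}\zeta\log\frac e\rho\Big).$$
*If $m=1$, the same safety and regret guarantees can be achieved with at most $2SB$ updates.*

*Proof.* The ladder of episode $k$ has at most $C\frac S\zeta(2^k+\log\frac1\rho)$ steps, which gives the count. Now work on the event of Lemma 7. For $x\le2^k-1$,
$$(1+x)\gamma(y(x))\ge\zeta-x\zeta\alpha_k/2\ge\zeta/2 .$$
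By Lemma 5(a), every ladder is safe in both directions.

The gap of $\pi_{y_k}$ is at most $2\alpha_k$. Step 3 therefore contributes at most $CL(n_0+H)$ in episode $0$ and at most $2T/2^B$ in episode $B$. For the other episodes, fix $\beta>0$. Those with $\alpha_k\le\beta$ contribute at most $2\beta T$ in total. Those with $\alpha_k>\beta$ contribute at most
$$\sum_{k:\,\alpha_k>\beta}CL(\alpha_kn_k+H)\le C\Big(\frac{SAL^2}{\zeta^2\beta}+BHL\Big).$$
Take $\beta=L\sqrt{SA/T}/\zeta$.

Each ladder step contributes at most $1$. Episode $k\ge2$ starts by time $T$ only if $n_{k-1}\le T$, which forces $S2^k/\zeta\le\sqrt{ST}$. So the ladders contribute at most $C(\sqrt{ST}+\frac{BS}\zeta\log\frac e\rho)$. This proves the regret bound.

Let $m=1$ and $k\ge1$. Put $\tilde c=\min_{j<k}(\hat c_j+e_j)$ entrywise, where $\hat c_j$ is the cost estimate of episode $j$. Then $\bar c\le\tilde c\le\bar c+2e_j$ for each $j<k$. Using (2) with $j=0$ and with $j=k-1$,
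$$\tilde c^\top y_0\le d-\tfrac{23}{24}\zeta,\qquad\tilde c^\top z_k\le d+\tfrac7{12}\zeta\alpha_k .$$
Hence $\pi_0$ and $\pi_{y_k}$ are safe for the known cost $\tilde c$. Replace the ladder by the $S$ updates of Theorem 3 for $\tilde c$, and stop updating should either policy fail this test. These updates are also safe for $\bar c\le\tilde c$. ∎

**Remark.** Taking $2^B\asymp\sqrt T$ gives regret $\tilde O(\sqrt T)$. Given a large allowance of $K$ updates, taking $2^B\asymp\zeta K/S$ makes the second term $O(ST/(\zeta K))$.

### 4.3 Specializing to Fixed-Route CMDPs

A CMDP has a *fixed route* if actions affect when the agent leaves a state but not where it goes:
$$P(\cdot|s,a)=(1-q(s,a))\,\mathbf 1_s+q(s,a)\,P_0(\cdot|s).$$
Here $P_0$ is an irreducible stochastic matrix with zero diagonal. Every two-state CMDP has this form, as does the stay-or-navigate example of Zheng and Ratliff. In this subsection constants may depend on the instance.

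**Theorem 9.** *In a fixed-route CMDP, as $\varepsilon\to0$, either $K(\varepsilon)=O(\log(1/\varepsilon))$, or*
$$K(\varepsilon)=\Theta(\varepsilon^{-1/p})\quad\text{for an integer }1\le p\le m/2 .$$
*If $P,\bar r,\bar c,d,\pi_0$ are rational, then in the first case $K(\varepsilon)$ is either bounded or $\Theta(\log(1/\varepsilon))$.*

*Proof.* Suppose first that some state has a rule that never leaves and meets all budgets. Then three updates reach any safe policy of full support: install that rule, change all other states, and replace the rule. All hybrids of the middle update are absorbed in that state. So assume there is no such rule. Every safe policy then leaves every state with positive probability.

*Coordinates.* Let $\nu$ be the stationary law of $P_0$, and encode a policy by
$$x(s,a)=\frac{\nu(s)\,\pi(a|s)}{\sum_{a'}q(s,a')\pi(a'|s)} .$$
Its occupation measure is $x/\|x\|_1$, and the block $x(s,\cdot)$ depends only on $\pi(\cdot|s)$. Define the linear forms
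$$\sigma_{i,s}(x)=\sum_a(d_i-\bar c_i(s,a))\,x(s,a),\qquad\sigma_i=\sum_s\sigma_{i,s},\qquad\sigma_0(x)=(J^*\mathbf 1-\bar r)^\top x .$$
Safe policies correspond to the points of the polyhedron
$$Q=\Big\{x\ge0:\ \sum_aq(s,a)x(s,a)=\nu(s)\ \ \forall s,\quad\sigma_i(x)\ge0\ \ \forall i\ge1\Big\}.$$
The gap is $\sigma_0(x)/\|x\|_1$, and $\|x\|_1\ge1$ on $Q$. The baseline $x^0$ has $\sigma_i(x^0)>0$ for $i\ge1$.

The least value of $\sigma_i$ over hybrids of $x$ and $x'$ is $\sum_s\min\{\sigma_{i,s}(x),\sigma_{i,s}(x')\}$. So the update is safe exactly when
$$\sum_s|\sigma_{i,s}(x'-x)|\le\sigma_i(x)+\sigma_i(x')\qquad\text{for }i=1,\dots,m.\tag{3}$$

Suppose $\sigma_0(x^*)=0$ for some $x^*\in Q$. On the segment $x^*+\alpha(x^0-x^*)$, each $\sigma_i$ with $i\ge1$ is at least a constant times $\alpha$. By (3), $\alpha$ can decrease geometrically, and $K(\varepsilon)=O(\log(1/\varepsilon))$. From now on assume there is no such point. A linear form that is bounded below on a polyhedron attains its minimum, so $\sigma_0\ge c_0>0$ on $Q$.

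*The exponent.* Let $R_1$ be the recession cone of $Q$, let $I_0=\emptyset$, and define
$$I_j=\{i\ge1:\ \sigma_i\equiv0\text{ on }R_j\},\qquad R_{j+1}=\{w\in R_j:\ \sigma_{i,s}(w)=0\ \ \forall i\in I_j,\ \forall s\}.$$
The sets $I_j$ increase. The cones decrease, and they remain constant once $R_{j+1}=R_j$. Every relative interior point $w$ of $R_j$ has $\sigma_i(w)>0$ for all constraints $i\notin I_j$.

We have $\sigma_0\ge0$ on $R_1$. Call a nonzero $w\in R_1$ *optimal* if $\sigma_0(w)=0$. The flow equations give $\sum_aq(s,a)\bar y(s,a)=t\nu(s)$ for some $t\ge0$. Here $t=0$, since otherwise $\bar y/t$ would be a zero of $\sigma_0$ in $Q$. So $\bar y$ is an optimal element of $R_1$. Let $p\in\{1,2,\dots,\infty\}$ be the supremum of the $j$ for which $R_j$ has an optimal element.

*Upper bound for $p<\infty$.* Choose $w_j$ in the relative interior of $R_j$ for $j<p$, and an optimal $w_p\in R_p$. Starting from $x^0$, add $kw_1$, then $k^2w_2$, and so on up to $k^pw_p$.

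Along the $j$th leg, the left side of (3) vanishes for $i\in I_{j-1}$. For the other constraints, $\sigma_i\ge ck^{j-1}$, thanks to $k^{j-1}w_{j-1}$, or to $x^0$ when $j=1$. Each leg therefore takes $O(k)$ safe updates.

Now subtract $k^{p-1}w_{p-1},\dots,kw_1$ in this order, at the same cost. The final point $x^0+k^pw_p$ has gap $O(k^{-p})$.

*Upper bound for $p=\infty$.* Let $R$ and $I$ be the limiting cone and index set. Choose $w$ in the relative interior of $R$ and an optimal $w^*\in R$. For moves along $w$ or $w^*$, the left side of (3) vanishes when $i\in I$. At $x^0+tw+t'w^*$ with $t,t'\ge0$, the other constraints have $\sigma_i\ge c(1+t)$.

So $1+t$ can change by a fixed factor in each update. Raise $t$ to $1/\varepsilon$, raise $t'$ to $1/\varepsilon$ in $O(1)$ updates, and lower $t$ to $0$. This reaches gap $O(\varepsilon)$ in $O(\log(1/\varepsilon))$ updates.

*Lower bound for $p<\infty$.* We claim that every $x$ reachable in at most $k\ge1$ updates satisfies
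$$\operatorname{dist}(x,R_j)\le C_jk^{j-1}.\tag{4}$$
For $j=1$, this holds because $Q$ is the sum of a polytope and $R_1$. Given (4) for $j$, each $i\in I_j$ has $\sigma_i=O(k^{j-1})$ along the whole path. Summing (3) over the path gives $|\sigma_{i,s}(x)|=O(k^j)$ for $i\in I_j$ and all $s$. By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. This gives (4) for $j+1$.

The cone $R_{p+1}$ has no optimal element, so $\|w\|_1\le C\sigma_0(w)$ on it. Using (4) with $j=p+1$ and then $\sigma_0(x)\ge c_0$,
$$\|x\|_1\le C\sigma_0(x)+C'k^p\le C''k^p\sigma_0(x).$$
The gap is therefore $\Omega(k^{-p})$.

*The bound $p\le m/2$.* Suppose $|I_j\setminus I_{j-1}|\le1$. We show that $R_{j+1}=R_j$. This is immediate if the difference is empty, so let it be $\{i\}$, and take $w$ in the relative interior of $R_j$.

If $\sigma_{i,s}(w)\ne0$ for some $s$, rescale the block $w(s,\cdot)$ slightly so that $\sigma_i$ becomes positive. The forms $\sigma_{l,s'}$ with $l\in I_{j-1}$ remain zero, and the constraints outside $I_j$ remain strict. The new point lies in $R_j$, which contradicts $i\in I_j$. So all $\sigma_{i,s}$ vanish on $R_j$, and $R_{j+1}=R_j$.

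If $p<\infty$, then $R_{j+1}\ne R_j$ for every $j\le p$. Hence $m\ge|I_p|\ge2p$.

*Rational data.* Consider the linear program with variables $t\ge0$ and $x^{(1)},\dots,x^{(k)}\ge0$, where $x^{(0)}=tx^0$. It minimizes $\sigma_0(x^{(k)})$ subject to:

- $\sum_aq(s,a)x^{(l)}(s,a)=t\nu(s)$ for all $s$ and $l$;
- $\sigma_i\ge0$, $i\ge1$, at every blockwise hybrid of consecutive vectors;
- $\|x^{(k)}\|_1=1$.

Feasible points with $t>0$ are the rescaled paths of $k$ safe updates, and they are dense in the feasible set. So the value of the program is the infimum of the gap after $k$ updates.

There are $O(k)$ variables. After clearing denominators, all rows have integer entries and norms bounded independently of $k$. By Cramer's rule and Hadamard's inequality, the value is either $0$ or at least $C^{-k}$. If it is $0$ for some $k$, then $K(\varepsilon)\le k$ for all $\varepsilon$. Otherwise $K(\varepsilon)=\Omega(\log(1/\varepsilon))$. ∎

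## 5 Examples

The following examples show that the bounds above are sharp. We write constraints as $g^\top y\le0$ with $g\in[-1,1]^{SA}$. This corresponds to $\bar c=(1+g)/2$ and $d=1/2$, so the margin is half the smallest slack. Intermediate policies are always arbitrary.

### 5.1 A Cascade with One Constraint

**Proposition 10.** *For every $S\ge2$ there is a CMDP with one constraint in which $K(\varepsilon)\ge S-1$ for all $\varepsilon<1/(4S)$.*

*Proof.* Let the states be $0,\dots,n$ with $n=S-1$. Put $\lambda=4S$ and $\Lambda=\sum_{j=1}^n\lambda^j$. Both actions in state $0$ jump to $j$ with probability $\lambda^j/\Lambda$. In state $j\ge1$, *exit* leads to $0$ and *pass* leads to $j-1$. Exits earn $0$ and all other actions earn $1$. With $y(0)$ the mass of state $0$, the constraint is
$$\sum_{j\ge1}\lambda^{-j}\,y(j,\text{exit})\le\frac S\Lambda\,y(0).$$
Always passing is feasible, so $J^*=1$. Always exiting makes the left side $n\,y(0)/\Lambda$, so a baseline with sufficiently small pass probabilities $p_j\in(0,1/2]$ has positive margin.

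Consider a safe update $p\to p'$ with $p_{j-1}\le1/2$ for some $j\ge2$. The hybrid that is new only at $j$ has
$$y(j-1,\text{exit})\ge y(0)\,\lambda^jp'_j/(2\Lambda).$$
The constraint forces $\lambda p'_j/2\le S$, that is, $p'_j\le1/2$.

By induction, $p_j\le1/2$ for all $j>k$ after $k$ updates. We also have $y(0)\ge1/S$ and $\lambda^n/\Lambda\ge1/2$. After fewer than $n$ updates, the gap is therefore at least $y(n,\text{exit})\ge1/(4S)$. ∎

### 5.2 Two State CMDPs

**Proposition 11.** *Two-state CMDPs realize each of the following.*

*(a) $K(\varepsilon)=\lceil(1/\varepsilon-2)/(8\zeta)\rceil$ for all $\varepsilon\le1/2$, with $m=2$ and any $\zeta\le1/4$.*

*(b) $K(\varepsilon)=\Omega(\log(1/\varepsilon))$ for an open set of budgets, with $m=2$.*

*(c) $K(\varepsilon)=\Theta(\varepsilon^{-1/p})$ with $m=2p$, for any integer $p\ge1$.*

*Proof.* In (a) and (b), each state has an action *stay* with reward $1$ and an action *go* with reward $0$. Let $u$ and $v$ be the odds of staying in the two states. The occupation measure is proportional to $(u,v,1,1)$, so $J=(u+v)/(u+v+2)$. Under either set of constraints below, staying forever is unsafe, so $u$ and $v$ are finite.

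(a) Require the two stay frequencies to differ by at most $4\zeta$ times the total go frequency. This reads $|u-v|\le8\zeta$. The baseline $u=v=1$ has margin $\zeta$, and $J^*=1$.

The hybrids $(u',v)$ and $(u,v')$ force $u'+v'\le u+v+16\zeta$, and steps along the diagonal attain equality. The least gap after $K$ updates is thus $1/(2+8\zeta K)$. The case $\zeta=1/4$ is the rover of Section 1.

(b) Require $2v\le u+1$ and $2u\le v+1$, with baseline $u=v=1/2$. In terms of $\bar u=1-u$ and $\bar v=1-v$, the constraints define the wedge $\bar u\le2\bar v$, $\bar v\le2\bar u$, whose apex is optimal.

The hybrids force $\bar u'+\bar v'\ge(\bar u+\bar v)/2$, and the gap is at least $(\bar u+\bar v)/8$. A small change of budgets moves the apex and the two slopes slightly, and the same argument applies.

(c) Each state has a go action $0$ and stay actions $1,\dots,p$. Action $p$ earns $1$ and the others earn $0$. With $u_j=y(1,j)$ and $v_j=y(2,j)$, require
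$$|u_j-v_j|\le u_{j-1}+v_{j-1},\qquad j=1,\dots,p.$$
The uniform baseline has positive margin. No rule that never leaves is safe, and $J^*=1$ is not attained on $Q$.

By induction, $R_j$ consists of the nonnegative solutions with $u_l=v_l=0$ for $l<j$, and $I_j$ consists of the first $j$ pairs of constraints. So $R_p$ contains the optimal direction $u_p=v_p=1$, while $R_{p+1}=\{0\}$. The proof of Theorem 9 gives the rate. ∎

In (c), the straight segment to the optimum needs order $1/\varepsilon$ updates. The faster path first builds slack with actions that the optimum never uses, and later removes them.

### 5.3 A Corridor with Several Constraints

**Theorem 12.** *Let $M=\min\{m,S\}\ge2$ and $\zeta\le1/(256M)$. There is a CMDP with at most $S$ states, two actions, at most $m$ constraints, $\rho\ge1/(4M)$ and baseline margin at least $\zeta$, in which every policy reached by $K$ safe updates has gap at least*
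$$\big(64+56000\,\zeta K/M\big)^{-1}.$$

*Proof.* For $M\le3$, use Proposition 11(a). Otherwise let $n=\lfloor M/2\rfloor-1\ge M/5$.

*The instance.* States $1,\dots,2n$ lie on a line, with actions *left* and *right*. The outward action at each end is a self-loop. Let $f_0$ and $f_{2n}$ be the frequencies of the two loops. For $0<j<2n$, flow conservation lets us define
$$f_j=y(j,\text{right})=y(j+1,\text{left}).$$
Crossing an edge of odd index earns $0$, and every other action earns $1$. Thus $J=1-\ell$, where $\ell=2\sum_{j\text{ odd}}f_j$. The $2n+2$ constraints are
$$|f_0-f_{2n}|\le8\zeta\ell,\qquad f_0\ge\tfrac18,\qquad f_j\ge\tfrac1{16n}\ \ (j\text{ even},\ 0<j<2n),\qquad f_j\ge\tfrac\ell{4n}\ \ (j\text{ odd}).$$
The baseline has $f_0=f_{2n}=1/4$ and all other $f_j=1/(8n-4)$. Then $\ell\ge1/4$, and every slack is at least $2\zeta$. Moving the mass of the odd edges equally to the two loops preserves feasibility. So $J^*=1$, and the gap equals $\ell$.

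Every feasible measure has $f_0,f_{2n}\ge1/16$, and hence
$$|\log(f_{2n}/f_0)|\le128\,\zeta\ell.\tag{5}$$

*One update.* Let $\pi$ have full support and let $\pi\to\pi'$ be safe. Then $\pi'$ has full support too, since making a single state of $\pi$ deterministic gives $f_0=0$ or $f_{2n}=0$. Define
$$\theta_j=\log\frac{\pi(\text{right}|j)}{\pi(\text{left}|j)}=\log\frac{f_j}{f_{j-1}},\qquad V=\sum_{j=1}^{2n}|\theta'_j-\theta_j| .$$
Consider the two hybrids that take, in every state, the larger and the smaller of $\theta_j,\theta'_j$. Let their gaps be $\ell^+$ and $\ell^-$. Since $\sum_j\theta_j=\log(f_{2n}/f_0)$, applying (5) to both gives
$$V\le128\,\zeta(\ell^++\ell^-)\le1 .$$
Between $\pi$ and any hybrid, each ratio $f_j/f_{j'}$ changes by a factor of at most $e^V\le e$. So $\ell^\pm\le e\ell$, and therefore $V\le700\,\zeta\ell$.

*A potential.* Put
$$G=\exp\Big(\frac1{2n}\sum_j(-1)^j\theta_j\Big)=\frac{\big(f_0f_{2n}\prod_{j\text{ even},\,0<j<2n}f_j^2\big)^{1/(2n)}}{\big(\prod_{j\text{ odd}}f_j\big)^{1/n}} .$$
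By the constraints and the AM–GM inequality, the numerator lies in $[\frac1{16n},\frac1{2n}]$ and the denominator lies in $[\frac\ell{4n},\frac\ell{2n}]$. Thus $1/(8\ell)\le G\le2/\ell$. One update gives
$$G'\le Ge^{V/(2n)}\le G(1+V/n)\le G+1400\,\zeta/n .$$
Initially $G\le8$. After $K$ updates, $1/\ell\le8G\le64+11200\,\zeta K/n$. The claim follows from $n\ge M/5$. ∎

Summing this gap over time gives a lower bound for learning.

**Corollary 13.** *In the CMDP of Theorem 12, consider a learner that starts from $\pi_0$ and makes at most $K$ updates, all safe with probability at least $1-\delta$. Even if it knows the rewards and costs, with that probability*
$$\Delta(T)\ge\frac T{64+56000\,\zeta K/M}.$$

For $m\ge S$ and large $K$, this matches the term $ST/(\zeta K)$ from Theorem 8 up to a universal constant. Already for $m=2$, regret $\tilde O(\sqrt T)$ requires $\tilde\Omega(\sqrt T)$ safe updates. Up to logarithms, that is the number of policy changes made by the linearly growing episodes of C-UCRL.

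## 6 Conclusion

From a strictly safe exploratory baseline, the constrained optimum can always be approached by updates that tolerate arbitrary interleaving. One constraint needs at most one update per state. A second constraint can make the count grow like $1/\varepsilon$, and it raises the number of updates needed for square-root regret from at most logarithmic in $T$ to order $\sqrt T$, up to logarithms.

The results have several limitations. A safe update protects against interleaving of consecutive policies, not of older ones. The learning guarantee concerns pseudo-regret and assumes a known kernel and a known lower bound on the baseline's margin. The factor $\min\{m,S\}$ is established only as $\varepsilon\to0$, and its lower bound requires $\zeta=O(1/\min\{m,S\})$. Finally, Theorem 9 uses the fact that safe updates form a polyhedral relation on a fixed route. We do not know whether general kernels allow exponents other than reciprocals of integers.
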